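# Large Memory Asymmetry Selects Stackelberg Equilibrium in Noisy Gradient Learning in Almost Every Bimatrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Unequal memories are known to stabilize gradient learning in two-action zero-sum games. We determine the effect of a large memory asymmetry in general-sum games. Player X reacts to the last $n$ actions of a memoryless player Y. Both follow multi-memory gradient ascent at the same learning rate, and Y's update carries Wright–Fisher noise of small intensity $\tau$. In almost every bimatrix game and from every interior initial state, the expected distance of the last iterate's play from the Stackelberg equilibria led by Y is asymptotically $O((n\tau)^{-1/2}+\tau\log(1/\tau))$. Thus the player without memory acquires the power to commit. The threshold is sharp: as $\tau\to0$, this selection holds throughout our class of games if and only if $n\tau\to\infty$. For zero-sum games with unique best replies to pure actions, or with execution errors, we obtain global approximate convergence to minimax strategies. The analysis extends to a model of successive matches in which Y also has memory. There, in the prisoner's dilemma with rare errors, a one-memory learner approaches the payoff of the most extreme Press–Dyson extortioner.

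## Introduction

Gradient learners in a game need not reach an equilibrium. Replicator dynamics are recurrent in zero-sum games with an interior equilibrium (Mertikopoulos, Papadimitriou, and Piliouras 2018). In general-sum games, the outcome can also depend on the initial state, since every strict Nash equilibrium attracts.

Memory of past actions changes this picture. Fujimoto, Ariu, and Abe (2023) observed divergence when the players have equal memories. Fujimoto, Ariu, and Abe (2024) then proved local convergence in two-action zero-sum games when one player recalls one round and the other recalls none. Their explanation is that the longer-memory player learns to exploit its opponent and thereby reshapes the opponent's utility function. Fujimoto, Ariu, and Abe (2025) proved global convergence for reactive strategies in matching pennies and left general zero-sum games as a conjecture.

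These results leave open what memory asymmetry selects in general, and whom it favors. Zero-sum games cannot decide this, because their Nash and Stackelberg payoffs coincide. There is a hint that the answer is counterintuitive: in the prisoner's dilemma, Fujimoto and Kaneko (2021) found that a learner who refers to more information is exploited by one who refers to less.

We answer both questions when the asymmetry is large and the shorter-memory player Y learns with a little noise. The longer-memory player X reacts to a record of Y's past actions. Under a mild nondegeneracy assumption, we prove that X learns an approximate best reply to *every* strategy of Y at once, and that the players approach an approximate Nash equilibrium of the with-memory game (Thm. 1). In almost every bimatrix game, the resulting play is close to the Stackelberg equilibrium led by Y (Thm. 2). The memory needed is of the order of the inverse noise, and with less memory every strict Nash equilibrium can trap learning (Thm. 3). In a match-based prisoner's dilemma with rare errors, the same mechanism produces extortion (Thm. 4).

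In short, a large memory asymmetry gives the forgetful player commitment power. Neither player knows the other's payoffs or anticipates the other's learning. Approximate convergence to minimax strategies is the zero-sum case of this principle.

## Preliminary

### Two-Player Normal-Form Games

Players X and Y have finite action sets $\mathcal A$ and $\mathcal B$, each with at least two elements, and $m=|\mathcal B|$. The pair $(a,b)$ pays $u_{ab}$ to X and $v_{ab}$ to Y. Payoffs are scaled to lie in $[0,1]$.

We allow an execution error rate $\lambda\in[0,1)$. If Y intends the mixed strategy $\mathbf y$, its action has distribution $q(\mathbf y)=(1-\lambda)\mathbf y+\lambda/m$. The expected payoffs of action $a$ are
$$u_a(\mathbf y)=\sum_b u_{ab}\,q(\mathbf y)_b,\qquad v_a(\mathbf y)=\sum_b v_{ab}\,q(\mathbf y)_b .$$
By a *bimatrix game* we mean the case $\lambda=0$.

### Games with Memory Asymmetry

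The game is repeated, and Y has no memory. X recalls the *record* $s\in\mathcal S=\mathcal B^n$ of Y's last $n\ge1$ actions and plays $a$ with probability $x_{a|s}$. For $n=1$ these are the reactive strategies of Fujimoto, Ariu, and Abe (2025).

In the stationary state, $s$ has probability $p_s(\mathbf y)=\prod_{i=1}^n q(\mathbf y)_{s_i}$. X's marginalized strategy and the stationary payoffs are
$$x_a^{\rm st}(\mathbf x,\mathbf y)=\sum_s p_s(\mathbf y)x_{a|s},\qquad u^{\rm st}=\sum_a x^{\rm st}_a\,u_a(\mathbf y),\qquad v^{\rm st}=\sum_a x^{\rm st}_a\,v_a(\mathbf y).\tag{1}$$
The *with-memory game* has strategies $(\mathbf x,\mathbf y)$ and payoffs $(u^{\rm st},v^{\rm st})$.

### Extension to an Opponent with Memory

We prove the main theorem in the following *general model*.

- Y has a finite set $\mathcal H$ of $k$ contexts and a strategy $\mathbf y=(y_{b|h})$ in $\mathcal Y=\Delta(\mathcal B)^{\mathcal H}$. This space has dimension $d=k(m-1)$.
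- A record $s\in\mathcal S=(\mathcal B^n)^{\mathcal H}$ lists $n$ actions for each context, and $p_s(\mathbf y)=\prod_{h,i}q(\mathbf y)_{s_{h,i}|h}$.
- The functions $u_a,v_a:\mathcal Y\to[0,1]$ are arbitrary smooth functions independent of $n$, and Eq. (1) defines the payoffs.

The previous subsection is a special case with $k=1$.

Another special case is the *match model*, in which Y recalls $n_{\rm Y}$ rounds. A context is the outcome of the last $n_{\rm Y}$ rounds, and both players err at rate $\lambda>0$. Play consists of successive matches, each idealized as infinitely long and scored by its stationary payoffs. X recalls the first $n$ actions that Y took in each context during the previous match. It then chooses a pure $n_{\rm Y}$-memory rule $a$ for the next match. Errors make each match an irreducible Markov chain, so $u_a$ and $v_a$ are smooth and the record has law $p_s(\mathbf y)$.

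## Algorithm

X follows continuous-time multi-memory gradient ascent (MMGA; Fujimoto, Ariu, and Abe 2023, 2024), which here reads
$$\dot x_{a|s}=p_s(\mathbf y)\,x_{a|s}\Big(u_a(\mathbf y)-\sum_{a'}x_{a'|s}u_{a'}(\mathbf y)\Big).\tag{2}$$
Y follows MMGA at the same learning rate, with noise of intensity $\tau>0$:
$$
\begin{aligned}
\mathrm dy_{b|h}={}&y_{b|h}\Big(\frac{\partial v^{\rm st}}{\partial y_{b|h}}-\sum_{b'}y_{b'|h}\frac{\partial v^{\rm st}}{\partial y_{b'|h}}\Big)\mathrm dt\\
&+\tau(1-my_{b|h})\,\mathrm dt+\sqrt{2\tau}\sum_{b'}(\mathbf 1_{b=b'}-y_{b|h})\sqrt{y_{b'|h}}\;\mathrm dW_{b'|h}.
\end{aligned}\tag{3}
$$
The $W_{b|h}$ are independent Brownian motions. The second line is the Wright–Fisher diffusion with uniform stationary law, the usual finite-population perturbation of replicator dynamics (Ethier and Kurtz 1986). Setting $\tau=0$ recovers MMGA. Initial states are always interior.

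The noise does not create convergence by itself. In matching pennies with no memory on either side, both the replicator flow and the noise preserve the uniform distribution on the square of mixed strategies.

## Theoretical Results

We first prove global convergence in the general model. We then identify the selected equilibrium and the memory needed to select it. Each theorem is followed by a sketch, and complete proofs are in the Technical Appendix.

### Assumptions

Let $g_a(\mathbf y)=\max_{a'}u_{a'}(\mathbf y)-u_a(\mathbf y)$ be X's loss from using $a$ against $\mathbf y$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Assumption 1 (Errors or no ties).** *Either $\lambda>0$, or X has a unique best reply in $\mathcal A$ to each vertex of $\mathcal Y$.*

**Definition 1 (Stackelberg equilibrium).** *A Stackelberg equilibrium led by Y is a pair $(a,\mathbf y)$ that maximizes $v_a(\mathbf y)$ subject to $g_a(\mathbf y)=0$. Let $\Sigma$ be the set of these pairs and $v^*$ the maximum. The robust commitment value is*
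$$v^{\rm rob}(\epsilon)=\sup_{\mathbf y}\ \min\{v_a(\mathbf y):g_a(\mathbf y)\le\epsilon\}.$$

These notions are standard (von Stengel and Zamir 2010; Gan et al. 2023). The second is what Y can secure by announcing its strategy to an $\epsilon$-rational opponent.

**Definition 2 (Regular game).** *A bimatrix game is regular if it satisfies Asm. 1 and, for some $(a^*,\mathbf y^*)\in\Sigma$, the action $a^*$ is the unique best reply to some mixed strategy.*

Almost every bimatrix game is regular. Ties within a column occur on a null set. Moreover, adding a constant to row $a$ shifts $\max_{\mathbf y}\min_{a'\ne a}(u_a-u_{a'})$ by that constant, so this quantity is almost never zero. When it is nonzero, $a$ is either never a best reply or somewhere the unique one.

Our bounds use the quantity
$$\rho=\frac1{\sqrt{n\tau}}+\tau\log\frac1\tau ,$$
and we always take $0<\tau\le1/3$.

### Analysis of Learning Dynamics

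**Theorem 1 (Global approximate convergence).** *In the general model under Asm. 1, there are constants $\rho_0,C>0$, depending only on the game and $\lambda$, such that the following hold whenever $\rho\le\rho_0$, from every interior initial state.*

*(a) X learns to answer every strategy: almost surely,*
$$\limsup_{t\to\infty}\ \max_{\mathbf y}\Big[\max_{\mathbf x}u^{\rm st}(\mathbf x,\mathbf y)-u^{\rm st}(\mathbf x_t,\mathbf y)\Big]\le C\rho .$$

*(b) Y learns a global approximate best reply:*
$$\limsup_{t\to\infty}\ \mathbb E\Big[\max_{\mathbf y}v^{\rm st}(\mathbf x_t,\mathbf y)-v^{\rm st}(\mathbf x_t,\mathbf y_t)\Big]\le C\tau\log n .$$

*(c) Y secures its commitment value:*
$$\limsup_{t\to\infty}\ \mathbb E\Big[\big(v^{\rm rob}(C\rho)-v^{\rm st}(\mathbf x_t,\mathbf y_t)\big)_+\Big]\le C\rho .$$

*Proof Sketch.* Each long record is exponentially rare unless Y plays almost purely, and Asm. 1 controls that exception. Hence X moves exponentially slowly, although the learning rates are equal. Y therefore tracks the Gibbs law proportional to $e^{v^{\rm st}(\mathbf x_t,\cdot)/\tau}$, whose density is at least $e^{-1/\tau}$.

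By Eq. (2), X's response to a record averages Y's past strategies, weighted by the likelihood of that record. Likelihoods vary on the exponential scale $n$, and so outweigh the Gibbs bias once $n\gg1/\tau$. This gives (a). Concentration of the Gibbs law gives (b) and (c). ∎

For $\tau=n^{-1/3}$, parts (a) and (b) bound the long-run expected Nash gap of the last iterate in the with-memory game by $O(n^{-1/3}\log n)$. No zero-sum or potential structure is needed.

**Corollary 1 (Zero-sum games).** *In Thm. 1, suppose $v_a=1-u_a$ for all $a$, and let $u^{\rm o}=\min_{\mathbf y}\max_a u_a(\mathbf y)$. Then*
$$\limsup_{t\to\infty}\mathbb E\big[\max_a u_a(\mathbf y_t)\big]\le u^{\rm o}+2C\rho,\qquad \liminf_{t\to\infty}\min_{\mathbf y}u^{\rm st}(\mathbf x_t,\mathbf y)\ge u^{\rm o}-C\rho\quad\text{a.s.}$$

Both players' strategies thus become nearly unexploitable. The number of actions is arbitrary, and the equilibrium need be neither unique nor interior.

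### Analysis of Equilibrium Selection

Every Nash equilibrium of the stage game is also one of the with-memory game. The next theorem shows which outcome learning selects. Let $a_t$ be drawn from $x^{\rm st}(\mathbf x_t,\mathbf y_t)$, and give pairs $(a,\mathbf y)$ the distance $\mathbf 1_{a\ne a'}+\|\mathbf y-\mathbf y'\|$.

**Theorem 2 (Stackelberg selection).** *For every regular bimatrix game there are $\rho_0,C>0$ such that, whenever $\rho\le\rho_0$ and from every interior initial state,*
$$\limsup_{t\to\infty}\mathbb E\,{\rm dist}\big((a_t,\mathbf y_t),\Sigma\big)\le C\rho,\qquad \limsup_{t\to\infty}\mathbb E\,|v^{\rm st}(\mathbf x_t,\mathbf y_t)-v^*|\le C\rho .$$

*Proof Sketch.* Regularity gives $v^{\rm rob}(\epsilon)\ge v^*-O(\epsilon)$. By Thm. 1, play is then nearly feasible and nearly optimal for the linear programs that define $\Sigma$. A polyhedral error bound turns this into a bound on distance. ∎

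For an illustration, take the example of Conitzer and Sandholm (2006), with unscaled entries $(u_{ab},v_{ab})$:

| | $b_1$ | $b_2$ |
|---|---|---|
| $a_1$ | $(1,2)$ | $(0,1)$ |
| $a_2$ | $(0,4)$ | $(1,3)$ |

Action $b_1$ is strictly dominant, and the only Nash equilibrium pays Y $2$. For small $\rho$, Y nevertheless learns to play its dominated action about half of the time, and it earns about $3.5$.

**Theorem 3 (Lock-in under short memory).**

*(a) Let $(a^\circ,b^\circ)$ be a strict Nash equilibrium of a bimatrix game. There is $c>0$ with the following property. If $n\tau\le c$, then for each $\mathbf y_0$ and all interior $\mathbf x_0$ close enough to "always play $a^\circ$", the strategy $\mathbf x_t$ converges to "always play $a^\circ$" with probability at least $1/2$.*

*(b) For every $K\ge1$ there are a regular $3\times2$ game with $v^*=1$ and a number $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $n\tau\le K$, then for each $\mathbf y_0$ and a nonempty open set of $\mathbf x_0$,*
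$$\mathbb P\Big(\limsup_{t\to\infty}v^{\rm st}(\mathbf x_t,\mathbf y_t)\le\tfrac23\Big)\ge\tfrac12 .$$

*Proof Sketch.* A pure strategy of X can lock in if, at every record, it is the strict best reply to the Gibbs law that it induces. In (a), the Gibbs law is so concentrated that no record overturns it. In (b), the Stackelberg action is a best reply only on a short interval. Majority voting by X drives Y away from that interval, so X learns to use the action only on tied records. ∎

**Corollary 2 (Sharp threshold).** *Let $(n_j,\tau_j)$ be a sequence with $\tau_j\to0$. The quantity*
$$\sup_{\mathbf x_0,\mathbf y_0}\ \limsup_{t\to\infty}\ \mathbb E\,|v^{\rm st}(\mathbf x_t,\mathbf y_t)-v^*|$$
*tends to zero in every regular bimatrix game if and only if $n_j\tau_j\to\infty$.*

### Application to the Prisoner's Dilemma

Consider the prisoner's dilemma with payoffs $\mathsf T>\mathsf R>\mathsf P>\mathsf S$ and $2\mathsf R>\mathsf T+\mathsf S$. The largest feasible payoff for Y that leaves X at least $\mathsf P$ is
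$$v^{\rm ext}=\mathsf R+\frac{(\mathsf T-\mathsf R)(\mathsf R-\mathsf P)}{\mathsf R-\mathsf S}.$$

**Theorem 4 (Emergence of extortion).** *Consider the match model with $n_{\rm Y}=1$. For every $\varepsilon>0$ and all sufficiently small $\lambda>0$, there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$ and from every interior initial state,*
$$\limsup_{t\to\infty}\mathbb E\big[\,|u^{\rm st}(\mathbf x_t,\mathbf y_t)-\mathsf P|+|v^{\rm st}(\mathbf x_t,\mathbf y_t)-v^{\rm ext}|\,\big]\le\varepsilon .$$

*Proof Sketch.* The extortionate strategies of Press and Dyson (2012) show that the robust commitment value is nearly $v^{\rm ext}$ or more. Constant defection guarantees X nearly $\mathsf P$. By Thm. 1 both guarantees are met, and feasibility then determines the payoffs. ∎

For the customary values $(5,3,1,0)$, the one-memory player earns about $13/3$ and the long-memory player about $1$.

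## Discussion

We have shown that noisy gradient learning with a large memory asymmetry selects Stackelberg play in regular bimatrix games, and we have located the threshold for this selection. The mechanism extends the one found by Fujimoto, Ariu, and Abe (2024). In their setting, X makes Y's utility concave. With a long record, X turns Y's utility into an approximation of the leader's objective, which in zero-sum normal-form games is the concave function $1-\max_a u_a(\mathbf y)$.

Other routes to Stackelberg outcomes supply one side with foresight or patience. Reputation theory assumes a patient leader and Bayesian opponents (Fudenberg and Levine 1992). Muthukumar and Sahai (2019) and Hebbar and Langbort (2024) prescribe a follower who responds to the leader's past play. In Fiez, Chasnov, and Ratliff (2019), the leader differentiates through the follower's response, and in Zrnic et al. (2021) the slower learner leads. Meulemans et al. (2024) found that learning-aware agents extort naive ones. In Eqs. (2) and (3), the follower's response is itself learned, and the leader is the player who effectively moves faster. Thms. 2 and 3 also give a dynamic counterpart to the debate over whether imperfect observation destroys commitment (Bagwell 1995; van Damme and Hurkens 1997).

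The results have limits. They require noise, so they do not settle the noise-free conjecture of Fujimoto, Ariu, and Abe (2025). For fixed $n$ and $\tau$, convergence is approximate, and the proof uses time scales exponential in $n$. X's record contains only Y's actions. Finally, Cor. 1 concerns X's with-memory strategy and does not assert that its marginal converges.

# Technical Appendix

## A. Proofs

The letter $C$ denotes constants that depend only on the game and $\lambda$, and may change from line to line. Comparing a process with the Gibbs law of its frozen potential is a method familiar from self-interacting diffusions (Benaïm, Ledoux, and Raimond 2002). Lemma 4 is a pathwise analogue of uniform Bayesian consistency (Diaconis and Freedman 1990).

### Notation and Tools

**Lifting to spheres.** Let $M=(S^{2m-1})^k$, with coordinates $z_{b|h}\in\mathbb R^2$, and put $y_{b|h}=|z_{b|h}|^2$. This map sends normalized volume on $M$ to normalized Lebesgue measure on $\mathcal Y$. We call both measures $\mu$.

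Write $V_{\mathbf x}=v^{\rm st}(\mathbf x,\cdot)$, and let $z_t$ be the diffusion on $M$ with generator
$$\tfrac14\big(\tau\Delta+\nabla V_{\mathbf x_t}\cdot\nabla\big),$$
coupled to Eq. (2). The coefficients are smooth on a compact space, so the process exists for all time. On each sphere,
$$\Delta y_b=4(1-my_b),\qquad \nabla y_b\cdot\nabla y_{b'}=4y_b(\mathbf 1_{b=b'}-y_{b'}).$$
By Itô's formula, $\mathbf y_t$ is a weak solution of Eq. (3). The sets $\{z_{b|h}=0\}$ have codimension two and are never hit. Hence $\mathbf y_t$ stays in the interior, where the coefficients of Eq. (3) are smooth and the solution is unique in law.

Let $\mathcal F_t$ be the filtration of $z_t$. If $\mathbf x$ is frozen, the diffusion is reversible for the Gibbs law $\pi_{\mathbf x}\propto e^{V_{\mathbf x}/\tau}\mu$. Since $0\le V_{\mathbf x}\le1$, we have $\pi_{\mathbf x}\ge e^{-1/\tau}\mu$.

**Changing the drift.** Consider two diffusions with the same starting point and generators $\frac14(\tau\Delta+F_r\cdot\nabla)$ and $\frac14(\tau\Delta+F'_r\cdot\nabla)$, where $F,F'$ are bounded and adapted. Girsanov's theorem and Pinsker's inequality bound the total variation distance between their laws on $[0,t]$ by
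$$\Big(\frac1{32\tau}\,\mathbb E\int_0^t|F_r-F'_r|^2\,\mathrm dr\Big)^{1/2},\tag{A1}$$
with expectation under the first law. If $F'=0$, the density of the first law with respect to the second has second moment at most $\exp(t\sup|F|^2/(8\tau))$.

**Records.** Let $\hat s\in\mathcal Y$ be the empirical frequencies of $s$, and let $D$ be the Kullback–Leibler divergence summed over contexts. Put $w_s=\prod_{h,b}\hat s_{b|h}^{\,n\hat s_{b|h}}$. Then
$$p_s(\mathbf y)=w_s\,e^{-nD(\hat s\|q(\mathbf y))},\qquad D(\hat s\|q)\ge\frac{\|\hat s-q\|^2}{2k},\qquad \sum_s w_s\le(n+1)^d.\tag{A2}$$
The second statement is Pinsker's inequality. For the third, there are at most $(n+1)^d$ values of $\hat s$, and the records with a given value have total weight at most one.

Define $\|\mathbf x\|_w=\sum_s w_s\|x_{\cdot|s}\|$. Since $p_s\le w_s$, we have $|V_{\mathbf x}-V_{\mathbf x'}|\le\|\mathbf x-\mathbf x'\|_w$.

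Along a great circle in any factor of $M$, each $x_a^{\rm st}$ is a trigonometric polynomial of degree at most $2n$. By Bernstein's inequality, the derivative of such a polynomial is at most $2n$ times its supremum norm. Therefore
$$|\nabla V_{\mathbf x}|\le Cn,\qquad|\nabla V_{\mathbf x}-\nabla V_{\mathbf x'}|\le Cn\min\{1,\|\mathbf x-\mathbf x'\|_w\}.\tag{A3}$$

### Proof of Theorem 1

If $\lambda>0$, set $\beta=\lambda/12$, and declare no record *fast*.

If $\lambda=0$, use Asm. 1 to choose $\eta,\gamma\in(0,1)$ such that, for each vertex $e$ of $\mathcal Y$, its best reply $a_e$ beats all other actions by at least $\gamma$ on $\{\|\mathbf y-e\|\le2\eta\}$. Set $\beta=\eta^2/(12k)$. Call $s$ *fast* if $\|\hat s-e\|\le\eta$ for some vertex $e$, which is then unique.

In both cases put
$$\delta=e^{-\beta n},\qquad T=1/\delta,\qquad J_t=\int_t^{t+T}\|\dot{\mathbf x}_r\|_w\,\mathrm dr .$$
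The variable $J_t$ has a deterministic bound independent of $t$.

The definition of $\rho$ gives $\tau\le\rho$, $1/\tau\le n\rho^2$, and $n\ge\rho^{-2}$. By taking $\rho_0$ small, we may therefore assume that $n$ exceeds any fixed constant, that $\rho\le1/2$, that $1/\tau\le n$, and that
$$\delta\le e^{-(2d+2)/\tau}\le\tau.\tag{A4}$$

**Lemma 1 (X is slow).** *On every path, $\limsup_t\frac1t\int_0^t\|\dot{\mathbf x}_r\|_w\,\mathrm dr\le\delta^5$. If $x_{a_e|s}\to1$ for every fast record $s$ with vertex $e$, then also $\limsup_t\|\dot{\mathbf x}_t\|_w\le\delta^5$.*

*Proof.* Eq. (2) gives $\|\dot x_{\cdot|s}\|\le p_s$ and $|\frac{\mathrm d}{\mathrm dt}\log x_{a|s}|\le p_s$.

If $\lambda>0$, then $p_s\le(1-\lambda/2)^n\le\delta^6$ for every $s$. If $\lambda=0$ and $s$ is not fast, some context has $\max_b\hat s_{b|h}\le1-\eta/(2k)$. Then $p_s\le w_s\le(1-\eta/(2k))^n\le\delta^6$.

Now let $s$ be fast with vertex $e$. Eq. (2) always gives $\|\dot x_{\cdot|s}\|\le2p_s(1-x_{a_e|s})$. When $\|\mathbf y-e\|\le2\eta$, it also gives
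$$\frac{\mathrm d}{\mathrm dt}\log x_{a_e|s}\ge\gamma\, p_s(1-x_{a_e|s}).$$
When $\|\mathbf y-e\|>2\eta$, we have $\|\mathbf y-\hat s\|>\eta$, so $p_s\le\delta^6$ by (A2). In either case,
$$\|\dot x_{\cdot|s}\|\le\frac2\gamma\,\frac{\mathrm d}{\mathrm dt}\log x_{a_e|s}+\Big(1+\frac2\gamma\Big)\delta^6 .$$
The first term on the right has integral at most $-(2/\gamma)\log x_{a_e|s}(0)$ over any interval $[0,t]$.

Summing with weights $w_s$ and using $C(n+1)^d\delta^6\le\delta^5$ proves the first claim. Under the extra hypothesis, $\dot x_{\cdot|s}\to0$ for all fast $s$, which proves the second. ∎

**Lemma 2 (Y tracks the Gibbs law).** *For every measurable $f(\mathbf x,\mathbf y)\in[0,1]$,*
$$\Big|\mathbb E[f(\mathbf x_t,\mathbf y_{t+T})\mid\mathcal F_t]-\int f(\mathbf x_t,\cdot)\,\mathrm d\pi_{\mathbf x_t}\Big|\le2\delta+\delta^{-3}\,\mathbb E[J_t\mid\mathcal F_t].$$

*Proof.* Condition on $\mathcal F_t$. Let $P_r$ be the semigroup with $\mathbf x$ frozen at $\mathbf x_t$, and write $\pi=\pi_{\mathbf x_t}$ and $f=f(\mathbf x_t,\cdot)$.

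The Laplacian of $M$ has spectral gap $2m-1\ge1$. The largest and smallest values of $\mathrm d\pi/\mathrm d\mu$ have ratio at most $e^{1/\tau}$. The comparison argument of Holley and Stroock (1987) thus gives ${\rm Var}_\pi\varphi\le e^{1/\tau}\int|\nabla\varphi|^2\mathrm d\pi$. So the frozen generator has spectral gap at least $\frac\tau4e^{-1/\tau}\ge\delta^{1/2}/(4n)$, by (A4).

At time $1/\tau$, the driftless process has transition operator $e^{\Delta/4}$, whose kernel is bounded by a constant. The second-moment bound after (A1), together with (A3) and Cauchy–Schwarz, gives
$$\|P_{1/\tau}\varphi\|_\infty\le Ce^{Cn^2/\tau^2}\|\varphi\|_{L^2(\mu)}\le e^{Cn^4}\|\varphi\|_{L^2(\pi)} .$$
Apply this to $\varphi=P_{T-1/\tau}f-\int f\,\mathrm d\pi$. As $T-1/\tau\ge T/2$, for large $n$ we obtain
$$\Big\|P_Tf-\int f\,\mathrm d\pi\Big\|_\infty\le\exp\Big(Cn^4-\frac{\delta^{-1/2}}{8n}\Big)\le\delta .$$

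It remains to compare the true and frozen processes on $[t,t+T]$. Write $\bar J=\mathbb E[J_t\mid\mathcal F_t]$. By (A1), (A3), and $\min\{1,J_t\}^2\le J_t$, their total variation distance is at most
$$(Cn^3T\bar J)^{1/2}\le(\delta^{-2}\bar J)^{1/2}\le\delta+\delta^{-3}\bar J .\qquad∎$$

**Lemma 3 (Y explores).** *For each Borel set $E\subseteq\mathcal Y$, almost surely,*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbf 1_E(\mathbf y_r)\,\mathrm dr\ge e^{-1/\tau}\mu(E)-3\delta .$$

*Proof.* Put
$$\zeta_j=\int_{jT}^{(j+1)T}\Big(\mathbf 1_E(\mathbf y_{r+T})+\delta^{-3}J_r+2\delta-e^{-1/\tau}\mu(E)\Big)\mathrm dr .$$
These variables are uniformly bounded, and $\zeta_j$ is $\mathcal F_{(j+2)T}$-measurable. Lemma 2 gives $\mathbb E[\zeta_j\mid\mathcal F_{jT}]\ge0$. Apply the strong law for bounded martingale differences to even and odd $j$ separately. It gives $\liminf_N\frac1N\sum_{j<N}\zeta_j\ge0$ almost surely.

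Finally, $\int_0^tJ_r\,\mathrm dr\le T\int_0^{t+T}\|\dot{\mathbf x}_r\|_w\,\mathrm dr$. By Lemma 1, the upper time average of $\delta^{-3}J_r$ is at most $\delta$. ∎

For each record $s$, let $\mathbf y^s$ minimize $D(\hat s\|q(\mathbf y))$ over $\mathcal Y$. Call $s$ *plausible* if the minimum is at most $\rho^2$. If $\lambda=0$, then $\mathbf y^s=\hat s$ and every record is plausible.

**Lemma 4 (X learns to read records).** *There is a constant $C_1$ such that, almost surely, $x_{a|s}(t)\to0$ for every plausible $s$ and every $a$ with $g_a(\mathbf y^s)>C_1\rho$.*

*Proof.* Fix a plausible $s$ and let $E=(1-\rho^2)\mathbf y^s+\rho^2\mathcal Y$. Then $\mu(E)=\rho^{2d}\ge\tau^{2d}\ge e^{-2d/\tau}$. By Lemma 3 and (A4), the lower fraction of time spent in $E$ is almost surely at least
$$e^{-(2d+1)/\tau}-3\delta\ge e^{-(2d+2)/\tau}\ge e^{-(2d+2)n\rho^2}.$$

On $E$ we have $q(\mathbf y)\ge(1-\rho^2)q(\mathbf y^s)$ in every coordinate, so $D(\hat s\|q(\mathbf y))\le(2k+1)\rho^2$. Let $Z_t=\int_0^tp_s(\mathbf y_r)\,\mathrm dr$ and $L=2d+2k+3$. By (A2),
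$$\liminf_{t\to\infty}Z_t/t\ge w_s\,e^{-Ln\rho^2}>0 .$$

Times at which $D(\hat s\|q(\mathbf y_r))>(L+1)\rho^2$ contribute at most $t\,w_se^{-(L+1)n\rho^2}$ to $Z_t$. Their asymptotic share of $Z_t$ is thus at most $e^{-n\rho^2}\le e^{-1/\tau}\le\rho$. At all other times, (A2) puts both $q(\mathbf y_r)$ and $q(\mathbf y^s)$ within $C\rho$ of $\hat s$, so $\|\mathbf y_r-\mathbf y^s\|\le C\rho$.

Let $a'$ be a best reply to $\mathbf y^s$. Eq. (2) gives
$$\log\frac{x_{a'|s}(t)}{x_{a|s}(t)}=\log\frac{x_{a'|s}(0)}{x_{a|s}(0)}+\int_0^tp_s(\mathbf y_r)\big(u_{a'}(\mathbf y_r)-u_a(\mathbf y_r)\big)\mathrm dr .$$
The payoffs are bounded and Lipschitz. Hence the right side, divided by $Z_t$, has lower limit at least $g_a(\mathbf y^s)-C_1\rho$ for a constant $C_1$. Since $Z_t\to\infty$ and there are finitely many records, the lemma follows. ∎

**Part (a).** Fix any $\mathbf y$ and draw $s$ from $p_s(\mathbf y)$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $D(\hat s\|q(\mathbf y))$ has mean at most $d/n$. By Markov's inequality, it exceeds $\rho^2$ with probability at most $d/(n\rho^2)\le d\tau$.

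When it does not exceed $\rho^2$, the record is plausible and $\|\mathbf y-\mathbf y^s\|\le C\rho$. The functions $g_a$ are Lipschitz and there are finitely many pairs $(a,s)$. So Lemma 4 gives a constant $C_2$ such that, almost surely,
$$\limsup_{t\to\infty}\ \sup_{\mathbf y}\sum_{a:\,g_a(\mathbf y)>C_2\rho}x_a^{\rm st}(\mathbf x_t,\mathbf y)\le d\tau .\tag{A5}$$
The bracket in (a) equals $\sum_ax_a^{\rm st}g_a(\mathbf y)$. The upper limit of its maximum is therefore at most $C_2\rho+d\tau\le C\rho$.

**Passing to the last iterate.** If $\lambda=0$, take $\rho_0<\gamma/C_1$. Lemma 4 then gives $x_{a_e|s}\to1$ almost surely for every fast $s$. For every $\lambda$, Lemma 1 and the reverse Fatou lemma now yield $\limsup_t\mathbb EJ_t\le\delta^4$.

Suppose $f\in[0,1]$ satisfies $|f(\mathbf x,\mathbf y)-f(\mathbf x',\mathbf y)|\le2\|\mathbf x-\mathbf x'\|_w$. Replacing $\mathbf x_{t+T}$ by $\mathbf x_t$ changes $f$ by at most $2J_t$. Thus Lemma 2 and the reverse Fatou lemma give
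$$\limsup_{t\to\infty}\mathbb Ef(\mathbf x_t,\mathbf y_t)\le\mathbb E\Big[\limsup_{t\to\infty}\int f(\mathbf x_t,\cdot)\,\mathrm d\pi_{\mathbf x_t}\Big]+5\delta .\tag{A6}$$

We also need a concentration bound. If $V_{\mathbf x}\ge\ell$ on a set $E$ of positive measure, then $\pi_{\mathbf x}(V_{\mathbf x}\le\ell-r)\le\min\{1,e^{-r/\tau}/\mu(E)\}$. Integrating over $r>0$ gives
$$\int(\ell-V_{\mathbf x})_+\,\mathrm d\pi_{\mathbf x}\le\tau\Big(1+\log\frac1{\mu(E)}\Big).\tag{A7}$$

**Part (b).** Since $\sum_s|p_s(\mathbf y)-p_s(\mathbf y')|\le n\|\mathbf y-\mathbf y'\|$, the function $V_{\mathbf x}$ is $Cn$-Lipschitz on $\mathcal Y$. Let $\mathbf y^\dagger$ maximize it, and take $E=(1-n^{-2})\mathbf y^\dagger+n^{-2}\mathcal Y$. Then $\mu(E)=n^{-2d}$, and $V_{\mathbf x}\ge\max V_{\mathbf x}-C/n$ on $E$.

By (A7) and $1/n\le\tau$, the function $f=\max V_{\mathbf x}-V_{\mathbf x}$ has Gibbs mean at most $C\tau\log n$ for every $\mathbf x$. Now apply (A6) and (A4).

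**Part (c).** Choose $C_3$ so that $g_a(\mathbf y)\le C_2\rho$ and $\|\mathbf y-\mathbf y'\|\le2k\tau$ imply $g_a(\mathbf y')\le C_3\rho$. Let $\mathbf y^\dagger$ attain the supremum defining $v^{\rm rob}(C_3\rho)$ to within $\rho$. Take $E=(1-\tau)\mathbf y^\dagger+\tau\mathcal Y$, so that $\mu(E)=\tau^d$.

For $\mathbf y\in E$, every action with $g_a(\mathbf y)\le C_2\rho$ satisfies $v_a(\mathbf y)\ge v^{\rm rob}(C_3\rho)-C\rho$. By (A5), almost surely $V_{\mathbf x_t}\ge v^{\rm rob}(C_3\rho)-C\rho$ on $E$ for all large $t$.

Apply (A7) and then (A6) to $f=(v^{\rm rob}(C_3\rho)-V_{\mathbf x})_+$. The resulting bound is $C\rho+\tau(1+d\log(1/\tau))+5\delta\le C\rho$. Since $v^{\rm rob}$ is nonincreasing, one constant serves in both places in (c). ∎

### Proof of Corollary 1

Part (a) gives the second claim, since $\max_au_a(\mathbf y)\ge u^{\rm o}$ for all $\mathbf y$. For the first, a minimizer of $\max_au_a$ shows that $v^{\rm rob}(\epsilon)\ge1-u^{\rm o}$ for every $\epsilon\ge0$. Part (c) then gives $\limsup_t\mathbb E\,u^{\rm st}(\mathbf x_t,\mathbf y_t)\le u^{\rm o}+C\rho$. Adding the bound from (a) completes the proof. ∎

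### Proof of Theorem 2

Take $(a^*,\mathbf y^*)$ from Def. 2, and a strategy $\mathbf y'$ against which $a^*$ beats all other actions by some $\gamma'>0$. For small $\epsilon>0$, put $\theta=2\epsilon/\gamma'$. Against $(1-\theta)\mathbf y^*+\theta\mathbf y'$, every other action loses at least $2\epsilon$. Hence $v^{\rm rob}(\epsilon)\ge v^*-2\epsilon/\gamma'$. Thm. 1 now gives
$$\limsup_t\mathbb E\,g_{a_t}(\mathbf y_t)\le C\rho,\qquad\limsup_t\mathbb E\,[v^*-v_{a_t}(\mathbf y_t)]\le C\rho .\tag{A8}$$

Hoffman (1952) proved that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For each $a$, apply this to the polytopes $\{g_a\le0\}$ and $\{g_a\le0,\ v_a\ge v^*\}$ in $\mathcal Y$. Since $v_a\le v^*$ on the first, we obtain
$$(v_a(\mathbf y)-v^*)_+\le Cg_a(\mathbf y),\qquad{\rm dist}((a,\mathbf y),\Sigma)\le C\big[g_a(\mathbf y)+(v^*-v_a(\mathbf y))_+\big].$$
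If either polytope is empty, the corresponding inequality still holds, because its right side is bounded away from zero by compactness.

The first inequality and (A8) give $\limsup_t\mathbb E|v_{a_t}(\mathbf y_t)-v^*|\le C\rho$. Jensen's inequality then yields the payoff bound, and the second inequality yields the distance bound. ∎

### Proof of Theorem 3

**Lemma 5 (Lock-in).** *Fix $n$, $\tau$, and $\mathbf y_0$. Let $\alpha:\mathcal S\to\mathcal A$ be a pure strategy such that*
$$\int p_s\,(u_{\alpha(s)}-u_a)\,\mathrm d\pi_\alpha>0\quad\text{for all $s$ and all $a\ne\alpha(s)$.}\tag{A9}$$
*Then $\mathbb P(\mathbf x_t\to\alpha)\ge1/2$ for all interior $\mathbf x_0$ close enough to $\alpha$.*

*Proof.* Let $2\gamma>0$ be the least integral in (A9). For $R>0$, let $\sigma$ be the first time $t$ at which
$$\int_0^tp_s(\mathbf y_r)\big(u_{\alpha(s)}(\mathbf y_r)-u_a(\mathbf y_r)\big)\mathrm dr\le\gamma t-R$$
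for some $s$ and some $a\ne\alpha(s)$.

Let $\mathbb Q$ be the law of the diffusion frozen at $\alpha$. This diffusion is elliptic on a compact connected manifold, so the ergodic theorem holds from every starting point. We can therefore fix $R$ with $\mathbb Q(\sigma=\infty)\ge3/4$.

Suppose $x_{a|s}(0)\le\epsilon\,x_{\alpha(s)|s}(0)$ whenever $a\ne\alpha(s)$. Up to time $\sigma$, Eq. (2) gives $x_{a|s}(t)\le\epsilon e^{R-\gamma t}$ for these pairs.

Consider the process that uses the true drift until $\sigma$ and the frozen drift afterwards. It gives $\sigma$ the same distribution as the true process does. By (A1) and (A3), its total variation distance from $\mathbb Q$ is $O(\epsilon)$, uniformly in the time horizon. Hence $\mathbb P(\sigma=\infty)\ge1/2$ for small $\epsilon$. On this event, $\mathbf x_t\to\alpha$. ∎

In a bimatrix game, $u_a$ is linear. So (A9) says that $\alpha(s)$ is the unique best reply to the mean of the *posterior*, the law proportional to $p_s\pi_\alpha$.

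**Part (a).** Take $\alpha\equiv a^\circ$. Then $V_\alpha=v_{a^\circ b^\circ}-\sum_{b\ne b^\circ}\kappa_by_b$, where $\kappa:=\min_b\kappa_b>0$ by strictness. Let $n_b$ count the occurrences of $b$ in $s$.

Fix $b\ne b^\circ$, and condition the posterior on all coordinates other than $y_b$ and $y_{b^\circ}$. The density of $y_b$ is proportional to the gamma density $y_b^{n_b}e^{-\kappa_by_b/\tau}$ times a nonincreasing function. Its mean is thus at most $(n_b+1)\tau/\kappa$.

Summing over $b$, the posterior mean of $1-y_{b^\circ}$ is at most $(m+1)n\tau/\kappa$. If $n\tau\le c$ with $c$ small, $a^\circ$ is the unique best reply to every posterior mean. Lemma 5 applies.

**Part (b).** Let $\xi=y_{b_1}-\frac12$, $\theta=1/(16K)$, and $\omega=\theta^2/128$. Give X three actions $a_+,a_-,a_0$ with payoffs
$$u_\pm=\tfrac12\pm\xi,\qquad u_0=\tfrac12+\omega,\qquad v_\pm=\tfrac14\pm\tfrac\xi2,\qquad v_0=1 .$$
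The unique best reply is $a_+$ for $\xi>\omega$, $a_-$ for $\xi<-\omega$, and $a_0$ for $|\xi|<\omega$. So the game is regular and $v^*=1$.

The pair $(a_+,b_1)$ is a strict Nash equilibrium and $v_+\le1/2$. Part (a) therefore settles the case $n\tau\le c$. In the remaining case, $n>c/\tau_0$, so we may assume that $n$ is as large as we wish.

Let $i$ be the number of $b_1$'s minus the number of $b_2$'s in a record. Let $\alpha$ play $a_+$, $a_-$, or $a_0$ according as $i>0$, $i<0$, or $i=0$. Then $V_\alpha$ is even in $\xi$. A tie has probability at most $n^{-1/2}$, and Hoeffding's inequality bounds the probability of a wrong majority. This gives
$$\Big|V_\alpha-\tfrac14-\tfrac{|\xi|}2\Big|\le n^{-1/2}+|\xi|e^{-2n\xi^2}\le2n^{-1/2}.\tag{A10}$$
In particular, $\max V_\alpha\le2/3$ for large $n$. It remains to verify (A9).

The posterior density is proportional to $(1+2\xi)^{(n+i)/2}(1-2\xi)^{(n-i)/2}e^{V_\alpha/\tau}$. Regard its mean $\bar\xi_i$ as a function of real $i\in[-n,n]$. This function is odd. It is also nondecreasing, because its derivative is the covariance of two increasing functions of $\xi$. Thus $\bar\xi_0=0$, and it suffices to prove $\bar\xi_1>\omega$.

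Let $\nu$ be the even probability law with density proportional to $e^{\Phi/\tau}$, where
$$\Phi(\xi)=V_\alpha(\xi)+\tfrac{\tau(n-1)}2\log(1-4\xi^2).$$
The law for $i=1$ is $(1+2\xi)\nu$, so $\bar\xi_1=2\int\xi^2\,\mathrm d\nu$.

On $[\theta/2,\theta]$, the second term of $\Phi$ is at least $-4K\xi^2\ge-\xi/4$. By (A10),
$$\Phi\ge\tfrac14+\tfrac\theta8-2n^{-1/2}\ \text{ on }[\tfrac\theta2,\theta],\qquad\Phi\le\tfrac14+\tfrac\theta{16}+2n^{-1/2}\ \text{ on }[-\tfrac\theta8,\tfrac\theta8].$$
For large $n$, the first interval has the higher density throughout, and it is also longer. Hence $\nu(|\xi|\le\theta/8)\le1/2$ and $\bar\xi_1\ge\theta^2/64>\omega$. Lemma 5 completes the proof. ∎

### Proof of Corollary 2

If $n_j\tau_j\to\infty$, then $\rho\to0$ and Thm. 2 applies. Otherwise, $n_j\tau_j\le K$ along a subsequence for some $K\ge1$. In the game of Thm. 3(b), Fatou's lemma shows that the displayed quantity is at least $1/6$ for all large $j$ in this subsequence. ∎

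### Proof of Theorem 4

Let $\kappa=(\mathsf T-\mathsf R)/(\mathsf R-\mathsf S)\in(0,1)$. Each of the four stage outcomes, and hence every feasible payoff pair, satisfies
$$(v-v^{\rm ext})+\kappa(u-\mathsf P)\le0.\tag{A11}$$
Equality holds at the two outcomes in which X cooperates.

Fix $\chi\ge1$. For an outcome $h$ with stage payoffs $(u_h,v_h)$, put $\psi(h)=(v_h-\mathsf P)-\chi(u_h-\mathsf P)$. Following Press and Dyson (2012), let $\mathbf y^\chi$ cooperate after $h$ with probability
$$\mathbf 1\{\text{Y cooperated in }h\}+\phi\,\psi(h).$$
We have $\psi(h)\le0$ when Y cooperated and $\psi(h)\ge0$ otherwise. So this is a valid strategy for a small $\phi>0$ that does not depend on $\lambda$.

We next use the stationarity argument of Akin (2016). Against any rule $a$, Y cooperates with the same stationary probability in two consecutive rounds. Errors change each conditional probability by at most $\lambda$. Therefore
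$$\big|(v_a(\mathbf y^\chi)-\mathsf P)-\chi(u_a(\mathbf y^\chi)-\mathsf P)\big|\le\lambda/\phi .\tag{A12}$$

Under the rule "always cooperate", X defects with probability $\lambda/2$, so the left side of (A11) is at least $-\lambda$. Combining this with (A12) gives
$$\max_au_a(\mathbf y^\chi)-\mathsf P\ge\frac{v^{\rm ext}-\mathsf P-\lambda(1+1/\phi)}{\chi+\kappa}.$$
Now apply (A12) to each rule with $g_a(\mathbf y^\chi)\le\epsilon$. This yields
$$v^{\rm rob}(\epsilon)\ge v^{\rm ext}-\frac1\chi-\lambda\Big(1+\frac2\phi\Big)-\chi\epsilon .$$
Also, "always defect" earns X at least $\mathsf P-\lambda$ against every $\mathbf y$.

Since $\lambda>0$, Thm. 1 applies, with a constant $C_\lambda$ that depends on $\lambda$. It gives
$$\limsup_t\mathbb E(\mathsf P-u^{\rm st})_+\le\lambda+C_\lambda\rho,$$
$$\limsup_t\mathbb E(v^{\rm ext}-v^{\rm st})_+\le\frac1\chi+\lambda\Big(1+\frac2\phi\Big)+(\chi+1)C_\lambda\rho .$$
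By (A11), the opposite deviations satisfy
$$(v^{\rm st}-v^{\rm ext})_+\le\kappa(\mathsf P-u^{\rm st})_+,\qquad \kappa(u^{\rm st}-\mathsf P)_+\le(v^{\rm ext}-v^{\rm st})_+ .$$
Choosing first $\chi$ large, then $\lambda$ small, and then $\rho_0$ small proves the theorem. ∎
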